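\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{\Large\bf The exact price of broad power: one-sided logrank tests\\ for Fleming--Harrington cones of high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of making a two-sample superiority test powerful against all non-negative mixtures of the Fleming--Harrington weights $x^r(1-x)^g$ with integer exponents $r+g\le d$. The alternatives are local, and first the sample size and then $d$ tends to infinity. The continuous censoring distributions are arbitrary and may differ between the groups. Compared with a known direction, the smallest sample size that guarantees a given power grows by a factor asymptotic to $c\,d^{1/4}$. We find $c$ and construct a wild bootstrap test that attains it. The projection test of Ditzhaus and Pauly, applied to the weights of top degree, has the optimal order, but in this worst-case sense it needs at least $30\%$ more subjects. For another maximal linearly independent subfamily its factor is at least of order $d$.
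\end{abstract}

\section{Introduction}

When a trial is planned, it is rarely known at which times the treatment will lower the hazard. Each weighted logrank test is efficient for just one time pattern. Building on Behnen and Neuhaus (1989), Brendel et al.\ (2014) therefore projected the estimated hazard difference onto the cone spanned by several weights. Ditzhaus and Pauly (2018) calibrated this statistic by a wild bootstrap and studied its admissibility. Their software offers the weights $w_{r,g}(x)=x^r(1-x)^g$ of Fleming and Harrington (1991), and they warn that a long list of weights can flatten the power curves. This raises three questions.
\begin{enumerate}
\item How much must \emph{every} test lose if it is to cover all these weights up to degree $d$?
\item Does the projection test lose more than that?
\item These weights are linearly dependent. Is it harmless to keep only an independent subfamily, as Ditzhaus and Pauly suggest?
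\end{enumerate}

Janssen (2000) showed that any test has nearly trivial local power orthogonally to some finite-dimensional space. Maximin choices of a single weight go back to Gastwirth (1966); see Bose and Slud (1995) for censored data. Closest to our work is the study of Gaussian cone alternatives by Wei et al.\ (2019). They determine, up to constant factors, the separation radius of the projection test for general cones and the minimax radius for examples such as the orthant and the monotone cone. They also show that the two radii can differ in order. Goldstein et al.\ (2017) and Han et al.\ (2022) give normal approximations for the null distribution and the power of the projection test. To our knowledge, neither the minimax order nor the constant has been found for the Fleming--Harrington cone. Its generators are very strongly correlated, and their correlations depend on the censoring.

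We answer the three questions for local alternatives, letting first $n$ and then $d$ tend to infinity. After fixing the set-up (Section~\ref{sec:setup}), we give a lower bound of order $d^{1/4}$ with an explicit constant, and a wild bootstrap test attaining it (Section~\ref{sec:main}). The projection test misses this bound by a bounded factor larger than $1.3$, and by an unbounded factor if the independent subfamily is badly chosen (Section~\ref{sec:comp}). For the smaller cone of early hazard differences the order drops to $(\log d)^{1/2}$, again with a sharp constant (Section~\ref{sec:early}).

The optimal test sums exponentials of logrank statistics. Exponential combinations appear in van Zwet and Oosterhoff (1967) and Andrews and Ploberger (1994). For independent coordinates, matching such statistics with sparse priors of fixed amplitude is a known route to sharp constants (Ingster and Suslina, 2003). The additional ingredients here are an inequality showing that overlapping weights are never harder to detect than well separated ones, and control of the weights that censoring distorts.

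The appendix contains the proofs.

\section{Two-sample survival set-up}\label{sec:setup}

Group $j=1,2$ consists of $n_j$ subjects with continuous survival and censoring distribution functions $F_j$ and $G_j$. All survival and censoring times are independent. We put $n=n_1+n_2$ and assume $n_j/n\to\kappa_j\in(0,1)$. Let $N_j$ count the observed events and $Y_j$ the subjects at risk in group $j$. Write $N=N_1+N_2$ and $Y=Y_1+Y_2$, and let $\widehat F$ be the pooled Kaplan--Meier estimator. For continuous weights $u,w$ of bounded variation on $[0,1]$, the weighted logrank statistic and its covariance estimator are
\begin{align*}
T_n(w)&=\Bigl(\frac n{n_1n_2}\Bigr)^{1/2}\int w(\widehat F(t-))\Bigl(\frac{Y_2}Y\dd N_1-\frac{Y_1}Y\dd N_2\Bigr),\\
\widehat\Sigma_n(u,w)&=\frac n{n_1n_2}\int (uw)(\widehat F(t-))\frac{Y_1Y_2}{Y^2}\dd N .
\end{align*}

We test $H_=:\{F_1=F_2\}$. Fix a continuous baseline $F_0$ with cumulative hazard $A_0$, and consider the cumulative hazards
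\begin{equation}\label{eq:local}
\mathrm dA_{j,n}=\{1+n^{-1/2}v+c_{j,n}w(F_0)\}\dd A_0,\qquad c_{j,n}=\frac{(-1)^{j+1}}{n_j}\Bigl(\frac{n_1n_2}n\Bigr)^{1/2}.
\end{equation}
Expectations are denoted by $E_{n,w,v}$. The null corresponds to $w=0$, and a weight $w\ge0$ favours the second group. The bounded measurable function $v$ expresses that the baseline is unknown. Ditzhaus and Pauly take $v=0$; our lower bounds need other choices only if $G_1\ne G_2$.

The relevant inner product is $\ip uw=\int_0^1uw\psi\dd x$, where
\[
\psi=\frac{(1-G_1)(1-G_2)}{\kappa_1(1-G_1)+\kappa_2(1-G_2)}\circ F_0^{-1}\qquad(0/0=0).
\]
Let $\tau=\sup\{t:(1-F_0)(1-G_1)(1-G_2)(t)>0\}$ and $x_*=F_0(\tau)$. Throughout, $F_0,G_1,G_2,\kappa_1$ are fixed and $x_*>0$. Then $\psi\le1$ is non-increasing, positive on $(0,x_*)$ and zero on $(x_*,1)$. Nothing else about $\psi$ will be used.

Fix a level $\alpha\in(0,1/2)$ and a power $\beta\in(\alpha,1)$. Put $z=z_{1-\alpha}+z_\beta$, where $z_p=\Phi^{-1}(p)$. A sequence of possibly randomized tests $\varphi=(\varphi_n)$ has level $\alpha$ if $\limsup_nE_{n,0,v}(\varphi_n)\le\alpha$ for all $v$. For a cone $\cC$ of weights define
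\[
R(\varphi,\cC)=\inf\Bigl\{\rho>0:\ \liminf_{n\to\infty}E_{n,w,v}(\varphi_n)\ge\beta\text{ for all $v$ and all }w\in\cC\text{ with }\|w\|^2\ge\rho\Bigr\},
\]
and let $R^*(\cC)$ be its infimum over all sequences of level $\alpha$. For a given relative hazard difference, $\|w\|^2$ in \eqref{eq:local} is proportional to $n$. Ratios of values of $R$ are thus ratios of worst-case sample sizes in Pitman's sense. For a known direction the required value is $z^2$, so $R^*(\cC)/z^2$ is the price of covering $\cC$.

\section{Asymptotics for the Fleming--Harrington cone}\label{sec:main}

Let $\cC_d$ consist of all non-negative combinations of the $w_{r,g}$ with $r,g\in\mathbb N_0$ and $r+g\le d$. Multiplying $w_{r,g}$ by $\{x+(1-x)\}^{d-r-g}$ shows that $\cC_d$ is already generated by the linearly independent weights
\[
w_i(x)=x^i(1-x)^{d-i}\qquad(i=0,\dots,d).
\]

\subsection{A lower bound for all tests}

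Define
\begin{equation}\label{eq:const}
J(s)=\int_{\mathbb R}\{\exp(se^{-t^2/2})-1\}\dd t=\sum_{p\ge1}\Bigl(\frac{2\pi}p\Bigr)^{1/2}\frac{s^p}{p!},\qquad \Gamma=\max_{s>0}\frac{s^2}{J(s)}\approx0.3406 .
\end{equation}
The maximizer is unique. We write it as $a^2\approx1.998$ with $a>0$, and set
\[
\rho_d=\bigl(\Gamma\arcsin\sqrt{x_*}\bigr)^{1/2}(2d)^{1/4}.
\]

\begin{theorem}[Lower bound]\label{th:lower}
We have $\liminf_{d\to\infty}R^*(\cC_d)/\rho_d\ge z$.
\end{theorem}

The competing tests may be tailored to $d$, $F_0$, $G_1$ and $G_2$. The least favourable alternatives in the proof are sums of randomly chosen $w_i$, each scaled to norm $a$. The number of summands is of order $d^{1/4}$.

\subsection{Wild bootstrap}

Let $\mathbf T_n=(T_n(w_i))_i$, $\widehat{\mathbf\Sigma}=(\widehat\Sigma_n(w_i,w_j))_{i,j}$ and $Z_{n,i}=T_n(w_i)/\widehat{\mathbf\Sigma}_{ii}^{1/2}$. For $\cJ\subset\{0,\dots,d\}$, the projection statistic of Ditzhaus and Pauly based on $(w_i)_{i\in\cJ}$ can be written as
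\[
S_{n,\cJ}=\sup\{2\gamma^T\mathbf T_n-\gamma^T\widehat{\mathbf\Sigma}\gamma:\ \gamma\in[0,\infty)^{d+1},\ \gamma_i=0\text{ for }i\notin\cJ\}.
\]
We keep it for indices near the ends and for those where censoring changes quickly. To locate the latter, note that $\widehat{\mathbf\Sigma}_{ij}$ depends only on $i+j$, and put
\[
\widehat b_{i+j}=(2d+1)\binom{2d}{i+j}\widehat{\mathbf\Sigma}_{ij}.
\]
This estimates a local average of $\psi$. Let $D=\lceil d^{3/5}\rceil$. To avoid ties, draw $\eta$ uniformly from $[d^{-1/5},2d^{-1/5}]$, independently of everything else. Define
\begin{equation}\label{eq:sets}
\begin{aligned}
\cA&=\bigl\{i:\ \min(i,d-i)\ge d^{4/5},\ \ \widehat b_{2i+2D}>\max\{\eta,(1-\eta)\widehat b_{2i-2D}\}\bigr\},\\
\cB&=\bigl\{i:\ \{i-D,\dots,i+D\}\subset\cA\bigr\},\qquad \cE=\{0,\dots,d\}\setminus\cB .
\end{aligned}
\end{equation}
Our statistic is
\begin{equation}\label{eq:W}
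W_n=S_{n,\cE}+\frac\Gamma{a^2}\sum_{i\in\cA}\ell_i\exp(aZ_{n,i}-a^2/2),\qquad \ell_i=\Bigl(\frac d{2i(d-i)}\Bigr)^{1/2}.
\end{equation}

Following Ditzhaus and Pauly, let $\mathbf T_n^G$ arise from $\mathbf T_n$ by multiplying each subject's contribution to $\mathrm dN_1$ or $\mathrm dN_2$ by an independent random sign. Replace $\mathbf T_n$ by $\mathbf T_n^G$ in \eqref{eq:W} and keep all other quantities fixed. The test $\phi^W_d$ rejects if $W_n$ exceeds the conditional $(1-\alpha)$-quantile of the resulting statistic. It accepts if $\widehat{\mathbf\Sigma}$ is singular. No knowledge of $F_0,G_1,G_2$ or $\beta$ is required.

\begin{theorem}[Attainment]\label{th:upper}
For each $d$ the test $\phi^W_d$ is asymptotically exact under $H_=$. As $d\to\infty$,
\[
R(\phi_d^W,\cC_d)\ \sim\ R^*(\cC_d)\ \sim\ z\bigl(\Gamma\arcsin\sqrt{x_*}\bigr)^{1/2}(2d)^{1/4}.
\]
\end{theorem}

Censoring affects the norm in which alternatives are measured, but it enters the price of broad power only through $x_*$. For $x_*=1$, as with exponential survival and censoring times, $\rho_d\approx0.870\,d^{1/4}$. For comparison, the two-sided test of Ditzhaus and Friedrich (2018) has a $\chi^2_{d+1}$ limit with non-centrality $\|w\|^2$, and so needs $R\sim z(2d)^{1/2}$.

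\section{Comparison with existing tests}\label{sec:comp}

Let $\phi_d^S$ be the Rademacher wild bootstrap test of Ditzhaus and Pauly based on $w_0,\dots,w_d$. Let $\sigma_d^2$ be the variance of the limiting null distribution of its statistic.

\begin{theorem}[Projection test]\label{th:proj}
As $d\to\infty$ we have $R(\phi_d^S,\cC_d)\sim z\sigma_d$, and
\[
1.3<\liminf_{d\to\infty}\frac{R(\phi^S_d,\cC_d)}{R^*(\cC_d)}\le\limsup_{d\to\infty}\frac{R(\phi^S_d,\cC_d)}{R^*(\cC_d)}<\infty .
\]
\end{theorem}

So for large $d$ its guarantee can be improved by a fixed factor, but not in order. Using other weights can cost much more.

\begin{theorem}[Other choices of weights]\label{th:other}
(a) If $\varphi_d$ is a one-sided logrank test with a single weight $u_d$, $\|u_d\|>0$, then, as $d\to\infty$,
\[
R(\varphi_d,\cC_d)\ge(1-o(1))\,z^2(d/\pi)^{1/2}\arcsin\sqrt{x_*}.
\]
(b) If $\varphi_d$ is the wild bootstrap projection test based on $1,x,\dots,x^d$, then
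\[
\liminf_{d\to\infty}R(\varphi_d,\cC_d)/d>0 .
\]
\end{theorem}

Both $\{1,x,\dots,x^d\}$ and $\{w_0,\dots,w_d\}$ are maximal linearly independent subfamilies of $\{w_{r,g}:r+g\le d\}$, and they give the same two-sided test. For the one-sided tests, the worst-case sample sizes on $\cC_d$ differ by a factor of order at least $d^{3/4}$.

\section{Early hazard example}\label{sec:early}

The price depends on the cone, and not just on the number of weights or their linear span. Let $\cC_d'\subset\cC_d$ be generated by the weights $(1-x)^g$, $g=0,\dots,d$, of Harrington and Fleming (1982).

\begin{theorem}[Early hazard differences]\label{th:early}
As $d\to\infty$ we have $R^*(\cC_d')\sim z(\tfrac12\Gamma'\log d)^{1/2}$, where
\[
\Gamma'=\max_{s>0}\ s^2\Big/\int_{\mathbb R}\{\exp(s\sech t)-1\}\dd t\approx0.2923 .
\]
\end{theorem}

Here the constant does not depend on the censoring at all.

\section{Discussion and Outlook}

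We have found the exact first-order cost of covering the Fleming--Harrington cone of high degree. The cone contains $(d+1)(d+2)/2$ standard weights, yet the cost grows only like $d^{1/4}$. The projection test achieves this order when it is given the generators of the cone. Accordingly, a weight may safely be dropped from a one-sided test if it is a \emph{non-negative} combination of the others, whereas linear dependence alone is not enough.

These results concern an iterated limit. They make no claim about a short list such as the three default weights of Ditzhaus and Pauly, and the tuning in \eqref{eq:sets} serves only the limit theorem. Indeed, $\phi_d^W$ and $\phi_d^S$ have the same statistic for $d<32$. Good exponential combinations for moderate $d$, degrees growing with $n$, and the exact asymptotics of $\sigma_d$ remain to be studied.

\appendix
\section{The Proofs}

\subsection{Reduction to a Gaussian shift}

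Fix $d$. Let $H$ be the space of polynomials of degree at most $d$ with inner product $\ip\cdot\cdot$, and let $\xi$ be a standard normal vector in $H$. Take a basis of weights that are positive on $(0,1)$, and normalize it to unit vectors $e_0,\dots,e_d$. Then $k_{ij}=\ip{e_i}{e_j}\in(0,1]$. For an index set $\cJ$, let $C_\cJ$ be the cone generated by $(e_i)_{i\in\cJ}$ and $\Pi_\cJ$ the projection onto it. Put
\begin{equation}\label{eq:S}
S_\cJ(y)=\|\Pi_\cJ y\|^2=\sup_{u\in C_\cJ}\{2\ip uy-\|u\|^2\},\qquad\delta_\cJ=ES_\cJ(\xi).
\end{equation}
We omit the subscript when $\cJ$ contains all indices. The Gaussian counterpart of \eqref{eq:W} is
\[
W(y)=S_\cE(y)+\frac\Gamma{a^2}\sum_{j\in\cA}\ell_j\exp(a\ip{e_j}y-a^2/2).
\]

\begin{lemma}\label{lem:red}
(a) For every sequence $(\varphi_n)$ of level $\alpha$ there is a test $\varphi$ on $H$ with $E\varphi(\xi)\le\alpha$ and $E\varphi(\xi+w)\ge\inf_v\liminf_nE_{n,w,v}(\varphi_n)$ for all $w\in H$.

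(b) Let $\cA$ and $\cE\neq\emptyset$ be non-random. Under \eqref{eq:local} with $w\in H$, the rejection probability of the wild bootstrap test based on $W_n$ tends to $P(W(\xi+w)>q)$, where $P(W(\xi)>q)=\alpha$.
\end{lemma}

\begin{proof}
Work under $w=v=0$, with the martingales $M_j=N_j-\int Y_j\dd A_0$. Let $p_j=\kappa_j(1-G_j)/\{\kappa_1(1-G_1)+\kappa_2(1-G_2)\}$. In $T_n(u)$ the compensators cancel, and the integrands are bounded and converge in probability. Hence
\[
T_n(u)=(n\kappa_1\kappa_2)^{-1/2}\int u(F_0)(p_2\dd M_1-p_1\dd M_2)+o_P(1).
\]
Put $g_j=v+w(F_0)\lim_n n^{1/2}c_{j,n}$, so that $g_1-g_2=w(F_0)/\sqrt{\kappa_1\kappa_2}$. By Taylor expansion, the log-likelihood ratio of \eqref{eq:local} equals
\[
n^{-1/2}\sum_j\int g_j\dd M_j-\frac12\sum_j\kappa_j\int g_j^2(1-G_j)\dd F_0+o_P(1).
\]
It is jointly asymptotically normal with $T_n(u)$, and their limiting covariance is $\ip uw$. By Le Cam's third lemma, the $T_n(u)$ are asymptotically normal under \eqref{eq:local} with means $\ip uw$ and unchanged covariances, whatever $v$ is.

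(a) Choose $v$ such that $g_1=p_2w(F_0)/\sqrt{\kappa_1\kappa_2}$. Then $g_2=-p_1w(F_0)/\sqrt{\kappa_1\kappa_2}$ wherever subjects can be at risk, and the log-likelihood ratio becomes $T_n(w)-\|w\|^2/2+o_P(1)$. Along a subsequence, $(\varphi_n,(T_n(e_i))_i)$ converges in law under the null to some $(\widetilde\varphi,(\ip{e_i}\xi)_i)$. Put $\varphi(\xi)=E(\widetilde\varphi\mid\xi)$. By the third lemma, the powers converge along this subsequence to $E\varphi(\xi+w)$ for every $w$.

(b) Ditzhaus and Pauly (2018, Theorem 1 and proof of Theorem 5) show under the null that $\widehat{\mathbf\Sigma}$ converges to the Gram matrix $\mathbf\Sigma$ of the weights and the conditional law of $\mathbf T_n^G$ to $N(0,\mathbf\Sigma)$, both in probability. Contiguity transfers this to \eqref{eq:local}. The statistic is continuous in $(\mathbf T_n,\widehat{\mathbf\Sigma})$ at positive definite matrices. The function $W$ is convex and unbounded, with infimum $0$ and $P(W(\xi)=0)\le1/2$. Its positive level sets are therefore null sets, and the distribution function of $W(\xi)$ is continuous and strictly increasing on $(0,\infty)$. So the bootstrap quantile converges to $q>0$, and the claim follows.
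\end{proof}

\subsection{Sharp detection over positively correlated generators}

From now on limits refer to $d\to\infty$. In this subsection $\cB\subset\cA$ are arbitrary non-random index sets, $\cE$ is the complement of $\cB$, and the $\ell_j>0$ are arbitrary. Sums over $j$ run over $\cA$ unless stated otherwise. Suppose that for constants $c_1\ge c_2\ge\dots>0$ and every integer $p\ge1$:
\begin{enumerate}
\item[(K1)] $\sum_j\ell_jk_{ij}^p\le c_p+o(1)$ uniformly in $i\in\cA$;
\item[(K2)] $\sum_j\ell_jk_{ij}^{p-1}k_{jl}\ge(c_p-o(1))k_{il}$ uniformly in $i,l\in\cB$;
\item[(K3)] $L:=\sum_j\ell_j\to\infty$, $\ \sum_{j\in\cB}\ell_j\sim L\ $ and $\ \delta_\cE=o(L)$.
\end{enumerate}
Generalizing \eqref{eq:const}, let $J(s)=\sum_{p\ge1}c_ps^p/p!$, and let $s=a^2$ attain $\Gamma=\max_{s>0}s^2/J(s)$. The maximizer exists and is unique because $J(s)/s^2$ is strictly convex and tends to infinity at $0$ and $\infty$. Put $\widetilde W(y)=\{W(y)-EW(\xi)\}/\sqrt{\Gamma L}$ and $\Theta(t)=\{\theta\in C:\|\theta\|^2\ge t\sqrt{\Gamma L}\}$.

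\begin{proposition}\label{prop}
Assume (K1)--(K3) and let $t>0$.

(a) $\widetilde W(\xi)$ converges in law to $N(0,1)$.

(b) If $t_d\to t$, then $\liminf_d\inf_{\theta\in\Theta(t_d)}P(\widetilde W(\xi+\theta)>x)\ge\Phi(t-x)$ for all real $x$.

(c) If tests $\varphi_d$ satisfy $E\varphi_d(\xi)\le\alpha$, then $\limsup_d\inf_{\theta\in\Theta(t)}E\varphi_d(\xi+\theta)\le\Phi(t-z_{1-\alpha})$.
\end{proposition}

\begin{proof}
We first record three facts. For $\theta\in C_\cJ$ and $\theta'\in C$, inserting $u=\Pi_\cJ y+\theta$ in \eqref{eq:S} gives
\begin{equation}\label{eq:shift}
S_\cJ(y+\theta+\theta')\ge S_\cJ(y)+2\ip\theta y+2\ip\theta{\theta'}+\|\theta\|^2 .
\end{equation}
From (K1) and $2g_ig_j\le g_i^2+g_j^2$ we get the first of the following bounds, and by duality the second:
\begin{equation}\label{eq:bessel}
\Bigl\|\sum_j\ell_jg_je_j\Bigr\|^2\le(c_1+o(1))\sum_j\ell_jg_j^2,\qquad\sum_j\ell_j\ip{e_j}y^2\le(c_1+o(1))\|y\|^2 .
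\end{equation}
Finally, (K1), (K2) with $l=i$, and the domination $k_{ij}^p\le k_{ij}$ yield
\begin{equation}\label{eq:row}
\sum_j\ell_j(e^{a^2k_{ij}}-1)\ \begin{cases}\le J(a^2)+o(1)&\text{uniformly in }i\in\cA,\\ \ge J(a^2)-o(1)&\text{uniformly in }i\in\cB.\end{cases}
\end{equation}

(a) Let $X_j=\exp(a\ip{e_j}\xi-a^2/2)$ and $f_{ij}=e^{a^2k_{ij}}-1\le e^{a^2}k_{ij}$. Then
\[
E(X_{j_1}\cdots X_{j_m})=\prod_{r<s}(1+f_{j_rj_s}).
\]
Expanding the product shows that the joint cumulant of $X_{j_1},\dots,X_{j_m}$ is the sum, over connected graphs on $\{1,\dots,m\}$, of the products of $f_{j_rj_s}$ along the edges. Keep a spanning tree, bound the other factors by $e^{a^2}$, and sum over the leaves successively using \eqref{eq:row}. This shows that each cumulant of $\sum_j\ell_jX_j$ is $O(L)$. The variance is asymptotic to $LJ(a^2)=La^4/\Gamma$ by \eqref{eq:row} and (K3). Hence the standardized sum is asymptotically normal. Since $\nabla S_\cE=2\Pi_\cE$, the Gaussian Poincar\'e inequality gives $\var S_\cE(\xi)\le4\delta_\cE=o(L)$. This proves (a).

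(b) Adding an element of $C$ to $y$ never decreases $W(y)$. By (a) it therefore suffices to show, for every sequence $\theta\in C$ with $\|\theta\|^2=O(\sqrt L)$, that
\[
W(\xi+\theta)\ge W(\xi)+\|\theta\|^2-o_P(\sqrt L).
\]
Write $\theta=\theta_\cB+\theta_\cE$ with $\theta_\cE\in C_\cE$ and $\theta_\cB=\sum_{i\in\cB}\gamma_ie_i$, $\gamma_i\ge0$. Both parts have norm at most $\|\theta\|$. By \eqref{eq:shift}, $S_\cE$ increases by at least $\|\theta\|^2-\|\theta_\cB\|^2-O_P(L^{1/4})$. With $u_j=\ip{e_j}{\theta_\cB}\ge0$ it remains to prove
\begin{equation}\label{eq:Delta}
\Delta:=\sum_j\ell_j(e^{au_j}-1)X_j\ge a^2\|\theta_\cB\|^2/\Gamma-o_P(\sqrt L).
\end{equation}

Multiply (K2) by $\gamma_l$ and sum over $l$. For $i\in\cB$ this gives $\sum_j\ell_jk_{ij}^{p-1}u_j\ge(c_p-o(1))u_i$. For $p\ge2$, H\"older's inequality gives
\[
\Bigl(\sum_j\ell_jk_{ij}^{p-1}u_j\Bigr)^{p-1}\le\Bigl(\sum_j\ell_jk_{ij}u_j^{p-1}\Bigr)\Bigl(\sum_j\ell_jk_{ij}^p\Bigr)^{p-2}.
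\]
With (K1) we obtain $\sum_j\ell_jk_{ij}u_j^{p-1}\ge(c_p-o(1))u_i^{p-1}$. For $p=1$ the same bound is (K2) with $l=i$. Multiplying by $\gamma_i$ and summing over $i$ leads to the key inequality
\begin{equation}\label{eq:key}
\sum_j\ell_ju_j^p\ge(c_p-o(1))\sum_{i\in\cB}\gamma_iu_i^{p-1}\qquad(p\ge1).
\end{equation}
Fix $m\ge3$. Let $J_m$ be the series $J$ truncated at degree $m$, and $\Gamma_m=\max_{s>0}s^2/J_m(s)$. The maximizers stay in a compact subset of $(0,\infty)$, so $\Gamma_m\downarrow\Gamma$ as $m\to\infty$. Put $g_j=\sum_{p=1}^m(au_j)^p/p!$. By \eqref{eq:key} and $\sum_i\gamma_iu_i=\|\theta_\cB\|^2$,
\begin{equation}\label{eq:mean}
\sum_j\ell_jg_j\ge(1-o(1))\sum_{i:\gamma_i>0}\gamma_i\frac{J_m(au_i)}{u_i}\ge(1-o(1))\frac{a^2\|\theta_\cB\|^2}{\Gamma_m}.
\end{equation}

Let $\cJ=\{j\in\cA:u_j>\log^2L\}$. Passing to subsequences, we distinguish two cases. If $\sum_{j\in\cJ}\ell_j\ge L^{-m}$, Jensen's inequality gives
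\[
\Delta\ge L^{-m}(e^{a\log^2L}-1)\exp(a\bar Z-a^2/2),
\]
where $\bar Z$ is centred normal with variance at most one. Then $\Delta/\sqrt L\to\infty$ in probability.

Otherwise $\cJ$ contributes $o(1)$ to the left side of \eqref{eq:mean}, because $u_j\le\|\theta_\cB\|=O(L^{1/4})$. Moreover $\Delta\ge\sum_{j\notin\cJ}\ell_jg_jX_j$. By both parts of \eqref{eq:bessel}, this sum has variance
\[
O\Bigl(\sum_{j\notin\cJ}\ell_jg_j^2\Bigr)=O\Bigl((\log L)^{4m}\sum_j\ell_ju_j^2\Bigr)=O\bigl((\log L)^{4m}\sqrt L\bigr)=o(L).
\]
In both cases \eqref{eq:Delta} holds with $\Gamma_m$ in place of $\Gamma$. Now let $m\to\infty$.

(c) Fix $s>t$ and put $\varepsilon=s/\sqrt{LJ(a^2)}$. Let $\nu_i$, $i\in\cB$, be independent Poisson variables with means $\varepsilon\ell_i$. Set $\theta=a\sum_i\nu_ie_i$ and $\nu=\sum_i\nu_i$. Then $\nu/(\varepsilon L)\to1$ in probability, and
\[
\|\theta\|^2\ge a^2\nu=(s+o_P(1))\sqrt{\Gamma L}.
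\]
Consider $Q(\theta)=\varepsilon\sum_j\ell_j(e^{a\ip{e_j}\theta}-1)$. The Poisson generating function and \eqref{eq:row} give
\[
EQ(\theta)\le\varepsilon L\bigl[\exp\{\varepsilon(J(a^2)+o(1))\}-1\bigr]\to s^2 .
\]
Since $e^x-1$ is superadditive on $[0,\infty)$, \eqref{eq:row} also gives $Q(\theta)\ge\varepsilon\nu(J(a^2)-o(1))=s^2+o_P(1)$. Thus $Q(\theta)\to s^2$ in probability. Choose $\zeta_d\to0$ such that
\[
\Omega=\{\theta\in\Theta(s-\zeta_d),\ Q(\theta)\le s^2+\zeta_d\}
\]
has probability tending to one.

Let $\Lambda$ be the density of the law of $\xi+\theta$ given $\Omega$ with respect to the law of $\xi$. For an independent copy $\theta'$ of $\theta$ we have $E(e^{\ip\theta{\theta'}}\mid\theta)\le e^{Q(\theta)}$. Therefore
\[
E\Lambda(\xi)^2\le P(\Omega)^{-2}E\bigl(\mathbf 1_\Omega e^{\ip\theta{\theta'}}\bigr)\le e^{s^2}+o(1).
\]
Let $Z\sim N(0,1)$, $f(x)=e^{sx-s^2/2}$ and $f_K=\min(f,K)$. As $f_K$ is bounded and non-decreasing, (b) implies
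\[
\liminf_d E\{\Lambda(\xi)f_K(\widetilde W(\xi))\}\ge Ef_K(Z+s)=E\{f(Z)f_K(Z)\}.
\]
Expand the square and use (a) and $Ef(Z)^2=e^{s^2}$ to obtain
\[
\limsup_d E\{\Lambda(\xi)-f_K(\widetilde W(\xi))\}^2\le E\{f(Z)-f_K(Z)\}^2 .
\]
The right side vanishes as $K\to\infty$. Consequently, with $c=f(z_{1-\alpha})$,
\[
E\{\varphi_d(\xi)\Lambda(\xi)\}\le c\alpha+E(\Lambda(\xi)-c)^+\to c\alpha+E(f(Z)-c)^+=\Phi(s-z_{1-\alpha}).
\]
For large $d$ the left side is an average of powers over $\Theta(t)$. Let $s\downarrow t$.
\end{proof}

The next lemma will be used to check (K3). The \emph{length} of a set of consecutive indices is the sum of $\|e_{i+1}-e_i\|$ over its neighbouring pairs.

\begin{lemma}\label{lem:length}
If $\cJ$ is covered by $m$ sets of consecutive indices with total length $\lambda$, then $\delta_\cJ\le8(m+\lambda)$.
\end{lemma}

\begin{proof}
Cut the sets into at most $m+\lambda$ pieces of length at most one. All inner products are non-negative, so \eqref{eq:S} shows that $S_\cJ$ is at most the sum of the statistics of the pieces. Within a piece $k_{ij}\ge1/2$, and thus $\|\sum\gamma_ie_i\|^2\ge(\sum\gamma_i)^2/2$ for $\gamma_i\ge0$. Its statistic is therefore at most $2\max_i\ip{e_i}\xi^2$. By telescoping and Minkowski's inequality, $\max_i|\ip{e_i}\xi|$ has $L^2$-norm at most $2$.
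\end{proof}

\subsection{Proof of Theorems \ref{th:lower} and \ref{th:upper}}

Let $e_i=w_i/\|w_i\|$ and $\mu_r=\int x^r(1-x)^{2d-r}\psi\dd x$, so that $k_{ij}=\mu_{i+j}/\sqrt{\mu_{2i}\mu_{2j}}$. A superscript $0$ refers to $\psi\equiv1$. Then $\mu_r^0=r!(2d-r)!/(2d+1)!$, and $b_r=\mu_r/\mu_r^0$ is the mean of $\psi$ under the Beta$(r+1,2d-r+1)$ law. These laws increase stochastically in $r$, so $1\ge b_0\ge\dots\ge b_{2d}>0$.

For fixed $d$ we have $\widehat b_r\to b_r$ in probability as $n\to\infty$. Except for finitely many values of $\eta$, the sets \eqref{eq:sets} thus agree, with probability tending to one, with those defined by the $b_r$. Lemma~\ref{lem:red}(b), applied conditionally on $\eta$, gives the asymptotic exactness and the limiting power of $\phi_d^W$.

Now use the sets defined by the $b_r$ and an arbitrary sequence $\eta\in[d^{-1/5},2d^{-1/5}]$. We shall verify (K1)--(K3) and show that
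\begin{equation}\label{eq:claim}
c_p=(2\pi/p)^{1/2},\qquad L\sim\sqrt{2d}\,\arcsin\sqrt{x_*},\qquad\delta=O(\sqrt d).
\end{equation}
Then $\sqrt{\Gamma L}\sim\rho_d$. Since $\Phi(z-z_{1-\alpha})=\beta$, Theorem~\ref{th:lower} follows from Lemma~\ref{lem:red}(a) and Proposition~\ref{prop}(c) with $t<z$. Theorem~\ref{th:upper} follows from parts (a) and (b) with $t>z$. These hold uniformly in $\eta$ because the sequence was arbitrary.

\medskip\noindent\emph{Step 1: the correlations.}
By the Cauchy--Schwarz inequality, $h_r=\log(\mu_{r-1}\mu_{r+1}/\mu_r^2)\ge0$. This log-convexity implies that
\begin{equation}\label{eq:tp}
l\mapsto k_{jl}/k_{il}\ \text{ is non-decreasing whenever }j\ge i .
\end{equation}
In particular $k_{il}\le k_{ij}k_{jl}$ for $i\le j\le l$, so correlations decrease as indices move apart. Direct calculation gives
\[
h_r^0=\log\Bigl(1+\frac1r\Bigr)+\log\Bigl(1+\frac1{2d-r}\Bigr),\qquad -2\log k_{jl}^0=\sum_r(|j-l|-|r-j-l|)^+h_r^0,
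\]
and the coefficients in the sum add up to $(j-l)^2$.

Let $i\in\cA$ and $|r-2i|\le2D$. Since $D=o(d^{4/5})$, we have $h_r^0=(1+o(1))\ell_i^2$. By the definition of $\cA$ and monotonicity, $b_r=(1+o(1))b_{2i}$. Hence, uniformly in $i\in\cA$ and $j,l\in[i-D,i+D]$,
\begin{equation}\label{eq:gauss}
k_{jl}=(1+o(1))\exp\{-(1+o(1))\ell_i^2(j-l)^2/2\},\qquad\ell_j=(1+o(1))\ell_i .
\end{equation}
Also $\ell_i\le d^{-2/5}$ and $\ell_i^2D^2\ge2d^{1/5}$.

\medskip\noindent\emph{Step 2: conditions (K1) and (K2).}
By \eqref{eq:gauss}, the sum of $\ell_jk_{ij}^p$ over all $|j-i|\le D$ converges to $\int e^{-pt^2/2}\dd t=c_p$, uniformly in $i\in\cA$. For the remaining $j\in\cA$, monotonicity gives $k_{ij}\le\exp(-d^{1/5}/2)$ for large $d$. They contribute $o(1)$, and (K1) follows.

For (K2), take sequences $i,l\in\cB$. Suppose $l\ge i$; the other case is symmetric. Along a subsequence $\ell_i(l-i)\to s\in[0,\infty]$. Recall that $\cA$ contains all $j$ with $|j-i|\le D$. If $s<\infty$, then \eqref{eq:gauss} and Fatou's lemma give
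\[
\liminf_d\sum_j\ell_jk_{ij}^{p-1}\frac{k_{jl}}{k_{il}}\ge\int_{\mathbb R}e^{-pt^2/2+st}\dd t\ge c_p .
\]
If $s=\infty$, keep only the terms with $j\ge i$. By \eqref{eq:tp} they do not increase when $l$ is replaced by $i+\lfloor s_0/\ell_i\rfloor$ with $s_0>0$ fixed. The lower limit is therefore at least $\int_0^\infty e^{-pt^2/2+s_0t}\dd t$, which exceeds $c_p$ for large $s_0$.

\medskip\noindent\emph{Step 3: the size of $\cA$ and $\cB$.}
Fix $\varepsilon\in(0,x_*/4)$. Constants in $O$-terms may depend on $\varepsilon$, while $K$ denotes constants that depend only on $\psi$. The Beta laws above have mean $(r+1)/(2d+2)$ and variance $O(1/d)$. For large $d$, Chebyshev's inequality therefore gives
\begin{align*}
b_r&\ge\psi(x_*/2)/2&&\text{for }r\le x_*d/2,\\
b_r&\ge\underline b:=\psi(x_*-\varepsilon/4)/2&&\text{for }r\le(2x_*-\varepsilon)d,\\
b_r&=O(1/d)&&\text{for }r\ge2(x_*+\varepsilon)d .
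\end{align*}
In particular, $\cA$ contains no $i\ge(x_*+\varepsilon)d$.

Cut the middle range $[\varepsilon d,(x_*-\varepsilon)d]$ into blocks of $D$ consecutive indices, the last possibly shorter. Call a block bad if it contains some $i\in\cE$. For such an $i$ there is $j$ with $|j-i|\le D$ and $b_{2j+2D}\le(1-\eta)b_{2j-2D}$. Hence $b_{2i-4D}-b_{2i+4D}\ge\eta\underline b$. Choose one such $i$ in each bad block. The intervals $[2i-4D,2i+4D]$ cover no point more than six times, and the total decrease of $b_r$ is at most one. So there are $O(d^{1/5})$ bad blocks, containing $O(d^{4/5})$ indices.

In the middle range $\ell_i=O(d^{-1/2})$. Moreover, for $x\in(0,1]$,
\[
\sum_{0<i<xd}\ell_i\sim\sqrt{d/2}\int_0^x\frac{\mathrm dy}{\sqrt{y(1-y)}}=\sqrt{2d}\,\arcsin\sqrt x .
\]
Letting $\varepsilon\downarrow0$ shows that both $L$ and $\sum_{j\in\cB}\ell_j$ are asymptotic to $\sqrt{2d}\arcsin\sqrt{x_*}$.

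\medskip\noindent\emph{Step 4: the remaining indices.}
We have $\|e_{i+1}-e_i\|^2=2(1-k_{i,i+1})$ and $k_{i,i+1}^2=e^{-h_{2i+1}}$. Since $\psi\le1$, also
\[
1-k_{i,i+1}^2=\min_c\frac{\|w_i-cw_{i+1}\|^2}{\|w_i\|^2}\le\frac{1-(k^0_{i,i+1})^2}{b_{2i}} .
\]
Consequently,
\begin{equation}\label{eq:step}
\|e_{i+1}-e_i\|^2\le\min\{h_{2i+1},\ 2h^0_{2i+1}/b_{2i}\}.
\end{equation}
By the second bound, the range $i\le\varepsilon d$ has length at most $K\sqrt{\varepsilon d}$. The middle range has length $O(\sqrt d)$, and the bad blocks have total length $O(d^{3/10})$.

Let $i_0$ be the largest element of $\cB$ in the middle range. Then $i_0/d\to x_*-\varepsilon$ and $b_{2i_0+1}/b_{2i_0}\to1$. By the first bound in \eqref{eq:step}, the range $i\ge i_0$ has length at most $\sum_r\sqrt{h_r}$, where from here on $2i_0<r<2d$. We show that this is at most $K\sqrt{\varepsilon d}$ for large $d$.

If $x_*<1$, the claim follows from the Cauchy--Schwarz inequality and
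\[
\sum_rh_r=\log\frac{\mu_{2d}}{\mu_{2d-1}}-\log\frac{\mu_{2i_0+1}}{\mu_{2i_0}}\le\logit(x_*)-\logit(x_*-\varepsilon)+o(1)\le K\varepsilon .
\]
If $x_*=1$, write $h_r=h_r^0+\lambda_{r-1}-\lambda_r$ with $\lambda_r=\log(b_r/b_{r+1})\ge0$. Put $m=2d-2i_0-1\sim2\varepsilon d$. In this range $h_r^0\le2/(2d-r)$, and $\lambda_{2i_0}\to0$. Summation by parts gives
\[
\sum_r(2d-r)^{1/2}h_r\le4\sqrt m+\sqrt m\,\lambda_{2i_0}\le5\sqrt m .
\]
Since $\sum_r(2d-r)^{-1/2}\le2\sqrt m$, the Cauchy--Schwarz inequality yields $\sum_r\sqrt{h_r}\le\sqrt{10m}$.

The two outer ranges and the bad blocks cover $\cE$. Lemma~\ref{lem:length} thus gives $\delta_\cE\le K\sqrt{\varepsilon d}+O(d^{3/10})$. As $\varepsilon$ was arbitrary, (K3) holds. Including the whole middle range gives $\delta=O(\sqrt d)$, which completes \eqref{eq:claim}.\qed

\subsection{Proof of Theorem \ref{th:proj}}

By Lemma~\ref{lem:red}(b) with $\cA=\emptyset$, we have to study $S(\xi+\theta)$. Let $V$ be the dimension of the face of $C$ whose relative interior contains $\Pi\xi$. Almost surely $V=\operatorname{div}\Pi(\xi)$. We use the following known facts (Goldstein et al., 2017, Section 1.2 and Theorem 1.1; Han et al., 2022, Lemma 2.4). The law of $S(\xi)$ is the mixture of chi-square laws with degrees of freedom distributed as $V$. Its variance satisfies
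\[
\sigma_d^2=2\delta+\var V\le4\delta .
\]
If $\delta\to\infty$, then $(S(\xi)-\delta)/\sigma_d$ is asymptotically standard normal.

We first bound $\sigma_d^2$ from below. Put $Z_j=\ip{e_j}\xi$. By Hermite expansion, $E(Z_i^+Z_j^+)$ is a power series in $k_{ij}$ with non-negative coefficients. These sum to $1/2$, and the first two are $1/(2\pi)$ and $1/4$. For $U=\sum_j\ell_jZ_j^+e_j\in C$, condition (K1) therefore gives
\[
E\ip U\xi=\frac L2,\qquad E\|U\|^2\le(\omega+o(1))L,\qquad\omega=\frac{c_1}{2\pi}+\frac{c_2}4+\Bigl(\frac14-\frac1{2\pi}\Bigr)c_3 .
\]
Inserting $u=U/(2\omega)$ in \eqref{eq:S} yields $\delta\ge(1-o(1))L/(4\omega)$.

Next, for fixed $u\in H$, apply Gaussian integration by parts to $S$ and to the vector field $y\mapsto\ip uy\Pi y$. Since $\ip y{\Pi y}=S(y)$, we get
\[
2E\ip u{\Pi\xi}=E\{\ip u\xi S(\xi)\}=E\ip u{\Pi\xi}+E\{\ip u\xi V\}.
\]
So $E(V\xi)=E\Pi\xi$, and Bessel's inequality gives $\var V\ge\|E\Pi\xi\|^2$. A bound of this type appears in Goldstein et al.\ (2017, Section 4). The projection property gives $\ip{e_j}{\Pi\xi}\ge Z_j$, and positivity of the $k_{ij}$ gives $\ip{e_j}{\Pi\xi}\ge0$. Thus $\ip{e_j}{E\Pi\xi}\ge(2\pi)^{-1/2}$, and \eqref{eq:bessel} yields $\|E\Pi\xi\|^2\ge(1-o(1))L/(2\pi c_1)$. Since $\omega<0.3884\sqrt{2\pi}$,
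\begin{equation}\label{eq:sigma}
\liminf_d\frac{\sigma_d^2}L\ge\frac1{2\omega}+\frac1{2\pi c_1}>\frac{1.446}{\sqrt{2\pi}} .
\end{equation}
On the other hand, $\sigma_d^2=O(L)$ by \eqref{eq:claim}.

For $\theta\in C$ with $\|\theta\|^2=t\sigma_d$, \eqref{eq:shift} gives $S(\xi+\theta)\ge S(\xi)+t\sigma_d+o_P(\sigma_d)$. Larger multiples of $\theta$ do not decrease the statistic. Conversely, $\nabla S=2\Pi$ is $2$-Lipschitz, so
\[
S(\xi+\theta)\le S(\xi)+2\ip\theta{\Pi\xi}+\|\theta\|^2 .
\]
By \eqref{eq:bessel}, some $j\in\cA$ satisfies $E\ip{e_j}{\Pi\xi}^2\le(c_1+o(1))\delta/L=O(1)$. For $\theta=\sqrt{t\sigma_d}\,e_j$ the middle term is then $o_P(\sigma_d)$. Hence the minimal power over $\|\theta\|^2\ge t\sigma_d$ tends to $\Phi(t-z_{1-\alpha})$, and $R(\phi_d^S,\cC_d)\sim z\sigma_d$.

Finally, $1/\Gamma=\sqrt{2\pi}\min g$, where $g(s)=\sum_{p\ge1}s^{p-2}/(p!\sqrt p)$ is convex. Summing the series gives $g(2)=1.17132\ldots$ and $0<g'(2)<0.001$. On $(0,2]$ we have $g''(s)\ge2/s^3\ge1/4$. Therefore $\min g\ge g(2)-2g'(2)^2>1.171$. With \eqref{eq:sigma},
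\[
\liminf_d\frac{\sigma_d^2}{\Gamma L}>1.446\cdot1.171>1.3^2 .
\]
The theorem follows because $R^*(\cC_d)\sim z\sqrt{\Gamma L}$.\qed

\subsection{Proof of Theorem \ref{th:other}}

(a) Assume $\|u_d\|=1$. By the proof of Lemma~\ref{lem:red}, the limiting power at $w$ is $\Phi(\ip{u_d}w-z_{1-\alpha})$. Apply \eqref{eq:bessel} to the orthogonal projection of $u_d$ onto $H$. It gives some $j$ with $\ip{e_j}{u_d}^2\le(c_1+o(1))/L$. In the direction $e_j$, power $\beta$ thus requires $\|w\|^2\ge z^2L/(c_1+o(1))$. Now insert \eqref{eq:claim}.

(b) Let $C'$ be the cone generated by the monomials and $S'(y)$ the squared norm of the projection of $y$ onto it. Then $S'(y)^{1/2}=\sup\{\ip uy:u\in C',\|u\|\le1\}$. Every $u\in C'$ is non-decreasing, whereas $e_0=(1-x)^d/\|(1-x)^d\|$ is decreasing. For $\|u\|\le1$, Chebyshev's association inequality gives
\[
\ip u{e_0}\le\frac{\ip u1\ip{e_0}1}{\|1\|^2}\le\frac{\ip{e_0}1}{\|1\|}\le\frac{\{(2d+1)/b_0\}^{1/2}}{(d+1)\|1\|}\le Kd^{-1/2}.
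\]
Hence $S'(\xi+\sqrt{cd}\,e_0)^{1/2}\le S'(\xi)^{1/2}+K\sqrt c$. On $(0,\infty)$ the law of $S'(\xi)^{1/2}$ is a mixture of chi laws, whose densities are bounded by an absolute constant by Stirling's formula. Its $(1-\alpha)$-quantile is at least $z_{1-\alpha}>0$. For a sufficiently small $c>0$, independent of $d$, the limiting power at $\sqrt{cd}\,e_0\in\cC_d$ is therefore below $\beta$.\qed

\subsection{Proof of Theorem \ref{th:early}}

Now let $e_i$ be the normalized weight $(1-x)^i$. We have $\ip{(1-x)^i}{(1-x)^j}=b'_{i+j}/(i+j+1)$, where $b'_r>0$ does not depend on $d$ and tends to $\psi(0+)>0$ as $r\to\infty$. With $t_i=\frac12\log(2i+1)$ it follows that
\[
k_{ij}=(1+o(1))\sech(t_i-t_j)\qquad\text{uniformly as }\min(i,j)\to\infty .
\]
Put $m=\lceil\log\log d\rceil$, $\cA=\{m,\dots,d\}$, $\cB=\{i:m^2\le i\le d/m\}$ and $\ell_i=t_{i+1}-t_i$. Then $L$ and $\sum_{j\in\cB}\ell_j$ are both asymptotic to $\frac12\log d$.

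The function $\log\sech$ is Lipschitz, and $\max_{j\in\cA}\ell_j\to0$. So the sums in (K1) and (K2) equal the corresponding integrals over $[t_m,t_{d+1}]$ up to a uniform factor $1+o(1)$. This gives (K1) with $c_p=\int_{\mathbb R}\sech^pt\dd t$. For $i\in\cB$, the interval contains $[t_i-T,t_i+T]$ for a common $T\to\infty$. Since $\cosh(s+t)\cosh(s-t)\le\cosh^2s\cosh^2t$, symmetrization in $t$ and the arithmetic--geometric mean inequality give
\[
\int_{-T}^T\sech^{p-1}(t)\sech(s-t)\dd t\ge\sech(s)\int_{-T}^T\sech^pt\dd t\qquad(s\in\mathbb R).
\]
This proves (K2).

The argument for \eqref{eq:step} gives $\|e_{i+1}-e_i\|^2\le2\tanh^2(\ell_i)/b'_{2i}\le K\ell_i^2$. By Lemma~\ref{lem:length}, $\delta_\cE=O(\log m)=o(L)$, so (K3) holds as well. The constant in Proposition~\ref{prop} is now $\Gamma'$. That proposition and both parts of Lemma~\ref{lem:red} give $R^*(\cC_d')\sim z\sqrt{\Gamma'L}$.\qed

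\end{document}
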